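\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\DL}{\ensuremath{\mathcal{ALCF^P}(\mathcal{Z}_c)}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\pc}[1]{\llbracket #1\rrbracket}

\title{Transcendental and Undecidable Growth Rates\\ for $\mathcal{ALC}$ with Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Description logics with comparisons over the integers can force a model to
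contain infinitely many different numbers, yet satisfiability w.r.t.\ general
TBoxes is only \textsc{ExpTime}-complete. The known algorithms tell us whether
suitable integers exist, but not how large they have to be. In this paper we
study the \emph{growth} of a satisfiable concept: the least bound that a model
can achieve on the absolute values within $n$ role steps of an instance. Growth
is always $O(n)$, and it is either bounded or at least a fixed root of $n$. We
prove that for every real $\alpha\in(0,1]$ that can be approximated within $1/m$
in time polynomial in $m$, for example $1/\pi$, some concept and TBox have growth
$\Theta(n^\alpha)$. Conversely, if the growth is $\Theta(n^\alpha)$, then
$\alpha$ can be approximated within $1/m$ in time $2^{O(m)}$. We also prove that
for each fixed rational $\alpha\in(0,1)$ it is undecidable whether the growth is
$O(n^\alpha)$. Our TBoxes use a single non-functional role, no constants, and
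only order comparisons between an element and its successors.
\end{abstract}

\section{Introduction}

Concrete domains let an ontology attach numbers to objects and compare them.
With general TBoxes, a few comparisons are enough to rule out finite models: if
every object must have a successor with a larger value, the values are unbounded.
Over the integers this makes reasoning delicate, since an infinite system of
comparisons may be unsolvable although all its finite parts are solvable. Labai,
Ortiz and \v{S}imkus~\cite{LOS} showed that the difficulty has no cost in
worst-case complexity. Satisfiability in \DL, an extension of \ALC{} with integer
comparisons along role paths, is \textsc{ExpTime}-complete. Their algorithm looks
for a \emph{regular} tree of comparisons that can be embedded into $\bZ$.

This settles when integer values exist. We ask how fast they must grow. For a
satisfiable concept and TBox, let $g(n)$ be the least $N$ such that, in some
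model, all values within $n$ role steps of some instance of the concept lie in
$[-N,N]$. An increasing chain gives $g(n)=\Theta(n)$, and a lexicographically
increasing pair gives $\Theta(\sqrt n)$. The logic has no arithmetic, and it
cannot even say that two integers are consecutive unless both are bounded by
constants. One might therefore expect a short list of possible rates, and an
algorithm that finds the right one. To our knowledge the question has not been
considered before.

In this paper we show that both expectations are wrong. Call a real number
\emph{feasible} if, given $m$, a rational within $1/m$ of it can be computed in
time polynomial in $m$. All algebraic numbers are feasible, and so are $1/\pi$
and $\log_3 2$. For every feasible $\alpha\in(0,1]$ we construct a concept and a
TBox with $g(n)=\Theta(n^\alpha)$, where one model attains the bound for all $n$
(Theorem~\ref{th:exponents}). The assumption on $\alpha$ is necessary up to one
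exponential (Proposition~\ref{pr:general}). Moreover, for every fixed rational
$\alpha\in(0,1)$, no algorithm distinguishes $g(n)=\Theta(n^\alpha)$ from
$g(n)=\Omega(n^{\alpha+\varepsilon})$, where $\varepsilon>0$ may depend on the
input (Theorem~\ref{th:undecidable}). For the TBoxes we build, regular trees of
comparisons always need linear growth, so the sublinear models are not among
those found by the method of~\cite{LOS}.

We view a model as a strategy in a game. One player chooses the integers and
tries to make a bounded supply of them last, while the other chooses the branch.
The main obstacle is that comparisons never prevent the first player from making
an interval longer than intended. Instead of forbidding this, we make it
expensive. Inside a supply of $w$ integers, an interval of length $w^y$ represents
the real number $y$. The second player may at any time \emph{audit} an affine
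inequality between such numbers. An audit uses up an interval determined by the
left-hand side, and grants a number of moves determined by the right-hand side.
Violating the inequality by $\varepsilon$ then lowers the number of moves per
integer by a factor $w^\varepsilon$. Steps that are not audited use up nothing,
so arbitrarily long computations can be supervised in this way. The proofs of the
two theorems are in the body of the paper, and the general bounds on $g$ are
proved in the appendix.

\paragraph{Related work}
The logic goes back to Carapelle and Turhan~\cite{CT}, who proved it decidable.
The upper bound of~\cite{LOS} lifts to trees a technique of Demri and
D'Souza~\cite{DD}. Demri and Quaas~\cite{DQ} developed it into a theory of tree
constraint automata with tight bounds for CTL and CTL$^*$ over $\bZ$, and Demri
and Gu~\cite{DG} added nominals. All these results concern the existence of a
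model.

The closest quantitative result is due to Colcombet, Daviaud and
Zuleger~\cite{CDZ}. They consider size-change systems, that is, nondeterministic
programs whose transitions bound new values from above by old ones. Using
max-plus automata, they show that the longest execution of a terminating system
with values in $[0,N]$ has length $\Theta(N^\theta)$ for a computable rational
$\theta$. Our games are a two-player version of such systems with arbitrary order
constraints, and we show that neither rationality nor decidability carries over.
Polynomial degrees are also computable for $\mathbb N$-weighted tree automata,
when growth is measured against the size of the tree~\cite{GLN}. The
uncomputability of the tropical joint spectral radius~\cite{DGM} concerns the
constant in a linear rate, rather than the order of growth.

Order constraints over $\bZ$ lead to undecidability when a specification can
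forbid the existence of an integer between two others~\cite{Cerans,MT}. That
route is not available in \DL. We do borrow other ideas. The use of Dickson's
lemma in the appendix is standard for gap-order
constraints~\cite{Revesz,Cerans}. Coding stacks by affine maps on $[0,1]$ is
classical~\cite{KCG}, and so is the link between the precision of such a
simulation and the space it can handle~\cite{AB}. Our result on exponents has the
same form as the theorem of Sapir, Birget and Rips on Dehn functions of
groups~\cite{SBR}, although the proofs are unrelated.

\section{Growth in the \DL{} description logic}

We recall the logic from~\cite{CT,LOS}. Concepts are given by
\[
C ::= A \mid \neg C \mid C\sqcap C \mid \exists r.C \mid \exists P.\pc{\varphi},
\]
where $A$ is a concept name, $r$ is a role name, and $P=r_1\cdots r_m$ is a
sequence of role names, written $\epsilon$ if $m=0$. The \emph{constraint}
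$\varphi$ is a Boolean combination of atoms $S^ix<S^jy$, $S^ix=S^jy$ and
$S^ix=c$, with \emph{registers} $x,y$, indices $0\le i,j\le m$, and $c\in\bZ$.
Some role names are declared functional. We use $\top$, $\sqcup$ and
$\forall r.C$ as usual, and write $\forall P.\pc{\varphi}$ for
$\neg\exists P.\pc{\neg\varphi}$. A TBox is a finite set of axioms
$C\sqsubseteq D$.

An interpretation $\cI$ is an ordinary DL interpretation that respects
functionality, together with a value $\beta(v,x)\in\bZ$ for every element $v$ and
register $x$. An element $v_0$ satisfies $\exists P.\pc{\varphi}$ if there is a
$P$-path $v_0,\dots,v_m$ such that $\varphi$ is true when $S^ix$ is read as
$\beta(v_i,x)$. The other constructors and the axioms have their standard
meaning. A \emph{pointed model} of $C,\cT$ is a model $\cI$ of $\cT$ with an
element $u\in C^\cI$.

\begin{definition}[Growth]
Let $C$ be satisfiable w.r.t.\ $\cT$. For a pointed model, let $\|\cI,u\|_n$ be
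the supremum of $|\beta(v,x)|$, where $x$ occurs in $C$ or $\cT$ and $v$ is
reachable from $u$ in at most $n$ role steps. The \emph{growth} $g_{C,\cT}(n)$ is
the minimum of $\|\cI,u\|_n$ over all pointed models of $C,\cT$.
\end{definition}

The model may depend on $n$, which only makes our lower bounds stronger. Each of
our upper bounds is witnessed by a single model.

\begin{example}
The axiom
$\top\sqsubseteq\exists r.\pc{S^0y<S^1y\vee(S^0y=S^1y\wedge S^0x<S^1x)}$
requires a path on which the pair $(y,x)$ increases lexicographically. There are
$(2N+1)^2$ pairs over $[-N,N]$, so the growth of $\top$ is $\Omega(\sqrt n)$.
Listing the pairs with $0\le x\le y$ in order gives a model that attains this
rate.
\end{example}

\paragraph{General bounds}
The following proposition delimits what can be expected.

\begin{proposition}\label{pr:general}
Let $C$ be satisfiable w.r.t.\ $\cT$, and let $g=g_{C,\cT}$.
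\begin{enumerate}
\item Some pointed model has $\|\cI,u\|_n=O(n)$.
\item Either $g$ is bounded, or $g(n)=\Omega(n^{1/k})$ for some integer $k\ge1$.
\item If $g(n)=\Theta(n^\alpha)$, then $\alpha$ can be approximated within $1/m$
in time $2^{O(m)}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:general}. The rest of the paper does not depend
on it.

\section{Realizing growth exponents}

In this section we prove the two main theorems. We first replace TBoxes by games
and develop a small calculus for combining them. We then use the calculus to
audit computations on real numbers.

\subsection{Constraint games and timers}

\begin{definition}[Constraint game]
A \emph{constraint game} has finitely many states, one of them initial, finitely
many registers, and finitely many \emph{rules} $(q,\varphi,U)$. Here $q$ is a
state, $U$ is a non-empty set of states, and $\varphi$ is a constraint without
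constants over terms $S^0x$ and $S^1x$.

A position consists of a state $q$ and integer values for the registers. In a
\emph{move}, the player Builder chooses a rule $(q,\varphi,U)$ and new values
that satisfy $\varphi$, where $S^0x$ is the old and $S^1x$ the new value of $x$.
Then the player Spoiler chooses the next state from $U$. Builder may always stop
instead of moving. The \emph{duration} of a position is the supremum of all $n$
such that Builder can make $n$ moves whatever Spoiler does.
\end{definition}

If the duration is a finite number $D$, then Spoiler can limit the play to $D$
moves by always choosing a position of least duration.

\begin{definition}[Timer]
A \emph{$k$-ary timer} $\cG$ is a constraint game with \emph{input registers}
$\lo_1,\hi_1,\dots,\lo_k,\hi_k$ such that, whenever it is started in its initial
state with $\lo_j<\hi_j$ for all $j$,
\begin{enumerate}
\item the input registers never change, and the other registers change only to
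values in the \emph{input intervals} $[\lo_j,\hi_j]$, and
\item the duration is a positive integer $D_\cG(w_1,\dots,w_k)$ that depends only
on the lengths $w_j=\hi_j-\lo_j$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{le:tbox}
From a unary timer $\cG$ one can compute $C$ and $\cT$, with one non-functional
role and no constants, such that $C$ is satisfiable w.r.t.\ $\cT$ and for every
real $\theta\ge1$:
\begin{enumerate}
\item if $D_\cG(w)=O(w^\theta)$, then $g_{C,\cT}(n)=\Omega(n^{1/\theta})$;
\item if $D_\cG(w)=\Omega(w^\theta)$, then some pointed model has
$\|\cI,u\|_n=O(n^{1/\theta})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add to every state a \emph{restart} rule. It requires $S^0\hi=S^1\lo$ and
$S^1\lo<S^1\hi$, keeps the other registers, and leads to the initial state $q_0$.
A play of the extended game is thus a sequence of runs of $\cG$ on consecutive
intervals. Take concept names $A_q$ for the states and $B_U$ for the sets $U$
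that occur in rules. Let $C=A_{q_0}\sqcap\exists\epsilon.\pc{S^0\lo<S^0\hi}$, and
let $\cT$ consist of the axioms
\begin{align*}
A_q&\sqsubseteq\bigsqcup_{\text{rules }(q,\varphi,U)}
   \bigl(\forall r.\pc{\varphi}\sqcap\exists r.B_U\bigr),\\
B_U&\sqsubseteq\forall r.\pc{\textstyle\bigwedge_x S^0x=S^1x}\sqcap
   \bigsqcap_{q\in U}\exists r.A_q .
\end{align*}
A pointed model gives Builder a strategy for playing forever, with two role steps
per move. Conversely, the tree of plays of such a strategy is a pointed model.

For the first claim, suppose that $\|\cI,u\|_{2n}\le N$. Let Builder follow $\cI$
for $n$ moves while Spoiler plays optimally in each run. The lengths
$w_1,w_2,\dots$ of the intervals used add up to at most $2N$. Since $\theta\ge1$,
\[
n\le\sum_j\bigl(D_\cG(w_j)+1\bigr)=O\Bigl(\sum_j w_j^\theta\Bigr)=O(N^\theta).
\]
The claim follows because $g_{C,\cT}$ is non-decreasing.

For satisfiability and the second claim, start with $\hi=2$ and all other
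registers equal to $1$. In run $j=0,1,\dots$ Builder uses the interval
$[2^j,2^{j+1}]$, makes $D_\cG(2^j)$ moves, and restarts. All values in run $j$
lie in $[1,2^{j+1}]$. For $j\ge1$ this run begins after at least
$D_\cG(2^{j-1})$ moves, which under the assumption is $\Omega(2^{j\theta})$.
\end{proof}

\subsection{A calculus of timers}

A game can \emph{call} a timer on intervals whose endpoints it holds in
registers. One move copies the endpoints into the input registers of a private
copy of the timer. The copy is then played with all other registers kept fixed,
and each of its states has an extra rule that returns to the caller. Under
optimal play a call of $\cG$ takes $D_\cG+2$ moves. In particular, calls let us
permute, identify and ignore inputs. Below, the constants in $\Theta(\cdot)$ are
independent of all arguments.

\begin{lemma}\label{le:closure}
From timers with durations $D$ and $E$ one can compute timers with durations
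$\Theta(D\cdot E)$, $\Theta(\min(D,E))$ and $\Theta(D^\sharp)$, where
\[
D^\sharp(w,\bar z)=w\cdot\max_{1\le m\le w}\frac{D(m,\bar z)}{m}.
\]
\end{lemma}

\begin{proof}
For the product, call the second timer after each move of the first. The duration
is $D\cdot(E+3)$. For the minimum, use one move to let Spoiler choose which timer
is called. The duration is $\min(D,E)+3$.

For $D^\sharp$, the first move sets a register $h'$ to $\lo_1$. Then Builder
repeatedly makes a move that copies $h'$ to a register $h$ and chooses a new $h'$
with $h<h'\le\hi_1$. Each such move is followed by a call of the first timer on
$[h,h']$ and the remaining inputs. The duration is
\[
1+\max\Bigl\{\,\sum_j\bigl(D(m_j,\bar z)+3\bigr)\;\Bigm|\;
  m_j\ge1,\ \sum_j m_j\le w\Bigr\}.
\]
This is at most $5D^\sharp(w,\bar z)$. Taking $\lfloor w/m\rfloor\ge w/(2m)$
pieces of the best length $m$ shows that it is at least $D^\sharp(w,\bar z)/2$.
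\end{proof}

Fractional powers arise by applying $\sharp$ to a minimum. For real
$\theta,z\ge1$,
\begin{equation}\label{eq:root}
w\cdot\max_{1\le m\le w}\frac{\min(m^\theta,z)}{m}\;\le\; w\,z^{1-1/\theta},
\end{equation}
because $\min(m^\theta,z)\le(m^\theta)^{1/\theta}z^{1-1/\theta}$. If
$z\le w^\theta$, the choice $m=\lceil z^{1/\theta}\rceil$ shows that
\eqref{eq:root} is tight up to a factor $2$.

\begin{lemma}\label{le:monomials}
For every rational $\theta\ge1$ one can compute a unary timer with duration
$\Theta(w^\theta)$. For all rationals $b\ge3$ and $a_1,a_2\ge0$ one can compute a
ternary timer whose duration is $\Theta(w^bz_1^{a_1}z_2^{a_2})$ on inputs with
$z_1,z_2\le w$.
\end{lemma}

\begin{proof}
Write $\theta=1+s$. Applying $\sharp$ to a timer with a single move gives $s=0$.
Multiplication by $w$ turns $s$ into $s+1$, and \eqref{eq:root} with $z=w$ turns
$s$ into $s/(s+1)$. By Euclid's algorithm, these two maps generate all
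non-negative rationals from $0$.

For rational $a\in[0,1)$, use \eqref{eq:root} with $\theta=1/(1-a)$. This gives
duration $\Theta(wz^a)$ for $z\le w$, and multiplying by powers of $z$ extends it
to all rationals $a\ge0$. Finally, take the product of $wz_1^{a_1}$,
$wz_2^{a_2}$ and $w^{b-2}$.
\end{proof}

Our main construction produces only large exponents. The next lemma shows that
these suffice.

\begin{lemma}\label{le:rescale}
For every feasible $\theta>1$ there are a feasible $\theta_0\ge8$, which is
rational if $\theta$ is, and a computable map $\cG\mapsto\cG'$ on unary timers
such that:
\begin{enumerate}
\item if $D_\cG(w)=\Theta(w^{\theta_0})$, then $D_{\cG'}(w)=\Theta(w^\theta)$;
\item if $D_\cG(w)=O(w^{\eta})$ for some $\eta\in[1,\theta_0)$, then
$D_{\cG'}(w)=O(w^{\eta'})$ for some $\eta'\in[1,\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For rational $a\ge1$, Lemmas~\ref{le:closure} and~\ref{le:monomials} turn a unary
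timer with duration $D$ into one with duration
$\Theta\bigl(w\max_{m\le w}\min(D(m),w^a)/m\bigr)$. Let
$f_a(\eta)=1+a(1-1/\eta)$, a strictly increasing map from $[1,\infty)$ to itself.
By \eqref{eq:root}, the operation turns $O(w^\eta)$ into $O(w^{f_a(\eta)})$. If
$\eta\ge a$, it also turns $\Omega(w^\eta)$ into $\Omega(w^{f_a(\eta)})$.

Write $1/(\theta-1)=j+1/s$ with an integer $j\ge0$ and a real $s\ge1$. Choose a
rational $a$ with $s<a\le s+1/8$, and put $\theta_0=a/(a-s)\ge8a$. Then
$f_a(\theta_0)=1+s$. Each application of $f_1$ increases $1/(\eta-1)$ by one, so
$j$ applications take $1+s$ to $\theta$. We obtain $\cG'$ by performing the
operation once with $a$ and then $j$ times with $1$. The number $\theta_0$ is the
value at $\theta$ of a rational function with rational coefficients. Such a
function is Lipschitz near $\theta$, so $\theta_0$ is feasible.
\end{proof}

\subsection{Audited machines}

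We next define a game on real numbers, and simulate it by a timer.

\begin{definition}[Audited machine]
An \emph{audited machine} has finitely many states, one of them initial, a finite
set $Y$ of variables, and finitely many rules $(q,y,\Gamma,U)$. Here $q$ is a
state, $y\in Y$, $U$ is a non-empty set of states, and $\Gamma$ is a non-empty
finite set of \emph{audits}. An audit is an expression
\[
b+a_1v_1+a_2v_2-u
\]
with rationals $b\ge3$ and $a_1,a_2\ge0$, where $v_1,v_2\in Y\cup\{y'\}$ and
$u\in Y\cup\{y',0\}$.

At the start of a play, Builder gives each variable a value in $[0,1]$. In a
\emph{step} he chooses a rule $(q,y,\Gamma,U)$ for the current state and a value
$y'\in[0,1]$. Spoiler may now select an audit from $\Gamma$, which ends the play
with the value of that audit as its \emph{score}. Otherwise she chooses the next
state from $U$, the variable $y$ is rewritten to $y'$, and the other variables
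keep their values. In a state without rules the play ends with score $-\infty$.
\end{definition}

Builder \emph{secures} $\sigma$ if he has a strategy under which every play is
infinite or has score at least $\sigma$. Spoiler \emph{forces $\sigma$ in $t$
steps} if she has a strategy under which every play ends within $t$ steps with
score at most $\sigma$.

\begin{lemma}\label{le:transfer}
From an audited machine $\cM$ one can compute a unary timer $\cG$ with the
following property. There is a constant $c>0$, depending only on $\cM$, such that
for all $w\ge2$, $t\ge1$ and real $\sigma$:
\begin{enumerate}
\item if Builder secures $\sigma$, then $D_\cG(w)\ge w^{1+\sigma}/c$;
\item if Spoiler forces $\sigma$ in $t$ steps, then
$D_\cG(w)\le c\,(tw+w^{1+\sigma})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The timer has a register $h$, the \emph{front}, which its first move sets to
$\lo$. For each variable $v$, primed or not, it has a register $p_v$. Whenever
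$p_v$ is in use we require $h<p_v\le\hi$, and $p_v$ then represents the value
$\log_w(p_v-h)\in[0,1]$.

The timer proceeds in \emph{rounds}, each simulating one play of $\cM$. A round
begins with Builder choosing $p_y$ for all $y\in Y$. To simulate a step he
chooses a rule $(q,y,\Gamma,U)$ and a value of $p_{y'}$, and Spoiler chooses an
element of $U$ or of $\Gamma$. If she chooses a state, the next move copies
$p_{y'}$ to $p_y$ and the round continues. If she chooses an audit
$b+a_1v_1+a_2v_2-u$, then the ternary timer of Lemma~\ref{le:monomials} is called
on
\[
[\lo,\hi],\qquad[h,p_{v_1}],\qquad[h,p_{v_2}].
\]
After the call the front moves to $p_u$, or, if $u$ is the constant $0$, to a
point of $(h,\hi]$ chosen by Builder. Then a new round begins.

All of this is expressed by order constraints. The duration is finite, since
Spoiler can audit at once in every round and every audit advances the front. It
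depends only on $w$, since the rules are invariant under translation and $h$ and
the $p_v$ are written before they are used. So $\cG$ is a timer.

For the second claim, Spoiler applies her strategy to the represented values in
each round, and plays optimally in the calls. An audit of value at most $\sigma$
takes
\[
O\bigl(w^{b+a_1v_1+a_2v_2}\bigr)=O(w^\sigma\cdot w^u)
\]
moves and advances the front by at least $w^u$. The front advances by at most $w$
in total, so all audits together take $O(w^{1+\sigma})$ moves. There are at most
$w+1$ rounds, each with $O(t)$ further moves.

For the first claim, Builder follows his strategy in each round, using the length
$\lceil w^y/2\rceil$ for an intended value $y$. This length lies between $w^y/2$
and $w^y$. If $u$ is the constant $0$, he advances the front by $1$. He starts a
new round whenever $\hi-h\ge\lceil w/2\rceil$, so all his lengths fit. If a round
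never ends, he makes infinitely many moves. Otherwise it ends with an audit whose
value, computed from the intended values, is at least $\sigma$. In the call he
can make
\[
\Omega\bigl(w^b(w^{v_1}/2)^{a_1}(w^{v_2}/2)^{a_2}\bigr)=\Omega(w^\sigma\cdot w^u)
\]
moves, and the front advances by at most $w^u$. He stops only after the front has
advanced by at least $w/2$, and hence after $\Omega(w^{1+\sigma})$ moves. All
implicit constants come from the finitely many audits of $\cM$.
\end{proof}

\subsection{Computing with imprecise values}

Audits penalize errors without excluding them, so we need a simulation of
discrete machines that tolerates small errors.

An \emph{alternating stack machine} has finitely many stacks over the alphabet
$\{2,4\}$, initially empty, and finitely many rules $(q,\mathit{op},U)$. The
operation $\mathit{op}$ pushes a given symbol onto a stack, pops a given symbol
from a stack, or tests that a stack is empty. In a \emph{legal run}, Builder
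repeatedly chooses a rule whose operation is applicable, and Spoiler chooses the
next state from $U$.

The \emph{refreshed} version of such a machine has one auxiliary stack. It starts
by testing all stacks for emptiness. After each original push or pop, it moves
the symbols of the affected stack one by one to the auxiliary stack and then
back, ending each of the two transfers with an emptiness test of the stack just
emptied. As long as all heights are at most $H$, each original step takes
$O(H+1)$ steps, and each stack has undergone at most $2H+1$ operations since its
last emptiness test.

We code the contents of a stack by a number in $[0,1]$. The empty stack has code
$0$, and pushing $s\in\{2,4\}$ changes the code $y$ to $(y+s)/5$. A \emph{guard}
is an inequality $u\le av+b$ with rationals $a\ge0$ and $b\ge-4$, where $u$ is a
possibly primed variable or $0$. Its \emph{slack} is $av+b-u$, and it is
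\emph{$\varepsilon$-satisfied} if the slack is at least $-\varepsilon$. We take a
variable $y$ for each stack. An operation on that stack becomes a rule that
rewrites $y$ and carries the following guards:
\[
\begin{array}{lll}
\text{push } s:\quad & y'\le (y+s)/5,\quad & y\le 5y'-s;\\
\text{pop } s: & y\le (y'+s)/5, & y'\le 5y-s;\\
\text{emptiness test}:\quad & y\le0, & y'\le0.
\end{array}
\]
Every rule, here and below, also carries the \emph{trivial guard} $0\le0$. We
will turn guards into audits by adding a common term to their slacks. Builder may
then choose any rule for the current state, applicable or not, and only the
guards restrain him.

\begin{lemma}\label{le:robust}
Consider a play of the translation of a refreshed machine, and let
$0\le\varepsilon\le10^{-H}/20$. Suppose that the steps so far form a legal run in
which all heights are at most $H$, and that all guards of these steps and of the
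next step are $\varepsilon$-satisfied. Then the operation of the next step is
applicable.
\end{lemma}

\begin{proof}
The initial emptiness tests are applicable, so consider a later step. For the
stack concerned, let $\ell$ be its height in the legal run, and let $e$ be the
distance between its code and the value of its variable. After an emptiness test,
$\ell=0$ and $e\le\varepsilon$. A push changes $e$ to at most $e/5+\varepsilon$,
and a pop changes it to at most $5e+5\varepsilon$. In both cases $5^\ell e$
increases by at most $5^H\varepsilon$. Hence before the next step
\[
e+\varepsilon\le(2H+3)\,5^H\varepsilon\le3\cdot10^H\varepsilon<1/5 .
\]
The code lies in $\{0\}$, $[2/5,3/5]$ or $[4/5,1]$, according to whether the
stack is empty, has $2$ on top, or has $4$ on top. These sets are at distance at
least $1/5$ from each other. The guards of a test or pop, together with
$y'\in[0,1]$, place the variable within $\varepsilon$ of the set for which the
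operation is applicable. So the code lies in that set. Pushes are always
applicable.
\end{proof}

The next lemma makes the score equal to a prescribed real number. Builder is
rewarded for claiming a large number $\rho$, and the machine checks digit by digit
that $\rho$ does not exceed a target $\gamma$. The reward is small enough that
hiding an excess costs more than the excess earns.

\begin{lemma}\label{le:score}
For every feasible $\sigma\ge7$ there is an audited machine in which Builder
secures $\sigma$ and, for every $\delta\in(0,1/2]$, Spoiler forces
$\sigma+\delta$ in $(1/\delta)^{O(1)}$ steps.
\end{lemma}

\begin{proof}
Write $\sigma=b_0+\gamma/500$ with a rational $b_0\ge7$ and a feasible
$\gamma\in[0,1]$.

\emph{Digits.} Put $n_0=0$. For $i\ge1$, let $x_i$ be an approximation of
$2^{i+1}\gamma$ within $1/2$, computed by a fixed algorithm in time $2^{O(i)}$,
and put $n_i=\lfloor x_i-1/2\rfloor$. Then $\gamma_i=2^i\gamma-n_i/2$ lies in
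$[0,1]$, and the integers $d_i=n_i-2n_{i-1}$ satisfy
\begin{equation}\label{eq:digits}
\gamma_0=\gamma,\qquad\gamma_{i-1}=\gamma_i/2+d_i/4,\qquad-2\le d_i\le4 .
\end{equation}
Deterministic time $2^{O(i)}$ equals alternating space $O(i)$~\cite{CKS}. So there
is an alternating Turing machine that, given $d$ and $i$ in unary, decides whether
$d=d_i$. It uses space $O(i)$, and we may assume that it halts within $2^{O(i)}$
steps on all branches.

\emph{The machine.} Besides the stack variables, there are a variable $\rho$ that
is never rewritten and a variable $\xi$. A first rule rewrites $\xi$ under the
guard $\rho\le\xi'$. The machine then runs in stages $i=1,2,\dots$, keeping $i$
in unary on a stack. In stage $i$, Builder announces a digit
$d\in\{-2,\dots,4\}$ by choosing a rule that rewrites $\xi$ under the guard
\[
\xi\le\xi'/2+d/4 .
\]
Spoiler then either proceeds to stage $i+1$ or starts a \emph{check}. A check
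simulates the alternating Turing machine on $(d,i)$, using two stacks per tape.
Builder makes the existential choices and Spoiler the universal ones. Acceptance
leads to a state that loops forever, testing an unused stack for emptiness.
Rejection leads to a state without rules.

Up to and including the check of stage $i$, all heights are at most $\kappa i$
for some integer $\kappa$. We replace each stack by $4\kappa$ stacks over which
its symbols are dealt cyclically, keeping the height modulo $4\kappa$ in the
state. This reduces the heights to at most $\lceil i/4\rceil$. We then refresh
the machine and translate its operations as above. Finally, each guard
$u\le av+b$ becomes the audit
\[
b_0+\rho/500+(av+b-u),
\]
whose constant term $b_0+b$ is at least $3$.

\emph{Builder's strategy.} He chooses $\rho=\gamma$, announces the digits $d_i$,
gives $\xi$ the values $\gamma_0,\gamma_1,\dots$, uses exact codes for the stacks,
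and follows an accepting strategy in a check. He never reaches a state without
rules, and no slack is negative. So he secures $\sigma$.

\emph{Spoiler's strategy.} Once Builder has chosen $\rho$, put
$\varepsilon=(\rho-\gamma)/500$. The value of each audit is $\sigma+\varepsilon$
plus the slack of its guard. If $\varepsilon\le\delta$, Spoiler audits the
trivial guard at once. Otherwise $\delta<\varepsilon\le1/500$. Let $i\ge1$ be
maximal with $2^i\varepsilon\le1/200$. Spoiler audits the first guard that is not
$\varepsilon$-satisfied, which gives a score below $\sigma$. Until then, she
starts a check exactly when Builder announces a wrong digit, and in the check she
follows a rejecting strategy.

For $H=\lceil i/4\rceil$ we have $10^H\le10\cdot2^i$, and so
$\varepsilon\le10^{-H}/20$. By Lemma~\ref{le:robust} and induction, during the
first $i$ stages and their checks the play is a legal run until she audits. In
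particular, a wrong digit in one of these stages ends the play with an audit or a
rejection. Suppose instead that Builder announces $d_1,\dots,d_i$ with all guards
$\varepsilon$-satisfied, and let $\xi_0,\dots,\xi_i$ be the values he writes to
$\xi$. Then $\rho\le\xi_0+\varepsilon$, and by \eqref{eq:digits}
\[
\xi_{j-1}-\gamma_{j-1}\le(\xi_j-\gamma_j)/2+\varepsilon\qquad(1\le j\le i).
\]
Since $\xi_i-\gamma_i\le1$, and $2^{-i}<400\varepsilon$ by the maximality of $i$,
we get
\[
500\varepsilon=\rho-\gamma\le2^{-i}+3\varepsilon<403\varepsilon,
\]
a contradiction. So the play ends with a score below $\sigma$ within $2^{O(i)}$
steps, and $2^i<1/\delta$.
\end{proof}

\subsection{Exponents and undecidability}

We now have all the ingredients for the main results.

\begin{theorem}\label{th:exponents}
For every feasible $\alpha\in(0,1]$ there are a concept $C$ and a TBox $\cT$ of
\DL, with one non-functional role and no constants, such that $C$ is satisfiable
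w.r.t.\ $\cT$ and $g_{C,\cT}(n)=\Theta(n^\alpha)$. A single pointed model has
$\|\cI,u\|_n=\Theta(n^\alpha)$.
\end{theorem}

\begin{proof}
Let $\theta=1/\alpha$, which is feasible. By Lemma~\ref{le:tbox} we need a unary
timer with duration $\Theta(w^\theta)$. For $\theta=1$ use
Lemma~\ref{le:monomials}. Otherwise take $\theta_0$ from Lemma~\ref{le:rescale},
apply Lemma~\ref{le:score} to $\sigma=\theta_0-1$, and let $\cG$ be the timer that
Lemma~\ref{le:transfer} gives for the resulting machine. Then
$D_\cG(w)=\Omega(w^{\theta_0})$. For $w\ge4$ choose $\delta=1/\log_2w$, so that
$w^\delta=2$. As the constant in Lemma~\ref{le:transfer} does not depend on
$\delta$,
\[
D_\cG(w)\le c\,\bigl(w(\log_2w)^{O(1)}+2w^{\theta_0}\bigr)=O(w^{\theta_0}).
\]
Lemma~\ref{le:rescale} now yields the required timer.
\end{proof}

\begin{theorem}\label{th:undecidable}
Fix a rational $\alpha\in(0,1)$. From a deterministic Turing machine $M$ one can
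compute $C$ and $\cT$, with one non-functional role and no constants, such that
$C$ is satisfiable w.r.t.\ $\cT$ and:
\begin{enumerate}
\item if $M$ does not halt on the empty input, then
$g_{C,\cT}(n)=\Theta(n^\alpha)$, and a single pointed model attains this rate;
\item if it halts, then $g_{C,\cT}(n)=\Omega(n^{\alpha'})$ for some
$\alpha'>\alpha$ that depends on $M$.
\end{enumerate}
In particular, it is undecidable for satisfiable $C,\cT$ whether
$g_{C,\cT}(n)=O(n^\alpha)$, and also whether
$g_{C,\cT}(n)\le n^{\alpha+o(1)}$.
\end{theorem}

\begin{proof}
Take the rational $\theta_0$ that Lemma~\ref{le:rescale} gives for
$\theta=1/\alpha$, and put $b_0=\theta_0-1\ge7$. Simulate $M$ by a deterministic
stack machine whose only maximal legal run is finite exactly if $M$ halts. Refresh
and translate this machine, and turn each guard into the audit ``$b_0$ plus
slack''. Let $\cG$ be the timer of Lemma~\ref{le:transfer}.

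If $M$ does not halt, Builder secures $b_0$ by using exact codes. Spoiler forces
$b_0$ in one step with the trivial guard. So $D_\cG(w)=\Theta(w^{\theta_0})$.

If $M$ halts, let the maximal legal run have length $t$ and heights at most $H$,
and put $\varepsilon=10^{-H}/20$. By Lemma~\ref{le:robust}, Builder cannot make
$t+1$ steps with all guards $\varepsilon$-satisfied. So Spoiler forces
$b_0-\varepsilon$ in $t+1$ steps, and $D_\cG(w)=O(w^{\theta_0-\varepsilon})$.

In both cases, the claim follows by applying Lemma~\ref{le:rescale} and then
Lemma~\ref{le:tbox}.
\end{proof}

The restriction to $\alpha<1$ is necessary, since the growth is always $O(n)$ by
Proposition~\ref{pr:general}.

\section{Beyond integer growth exponents}

We record three further consequences of the construction.

\paragraph{Regular constraint graphs}
Label each node of a finitely branching tree model with its \emph{frame}, that
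is, the order relations among its own registers and those of its parent. The
method of~\cite{LOS} produces models in which this labeled tree is
\emph{regular}: it has finitely many different subtrees. Such models can be far
from optimal.

\begin{proposition}
Let $C,\cT$ be constructed as in Lemma~\ref{le:tbox}. Every tree model of $\cT$
with root $u\in C^\cI$ and a regular tree of frames has $\|\cI,u\|_n=\Omega(n)$.
\end{proposition}

\begin{proof}
Let Builder follow the model while Spoiler plays optimally in each run of the
timer. This gives an infinite branch on which $\lo$ never decreases and increases
infinitely often. Two of its nodes have the same subtree of frames and an increase
between them. Repeating the segment between these nodes gives a branch on which
$\lo$ never decreases and increases in every period.
\end{proof}

\paragraph{Dense domains}
Over $\mathbb Q$ or $\mathbb R$, the natural analogue of $\|\cI,u\|_n$ is the
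number of different values within $n$ steps of $u$.
Theorems~\ref{th:exponents} and~\ref{th:undecidable} hold for this measure over
each of $\mathbb N$, $\bZ$, $\mathbb Q$ and $\mathbb R$, with the same TBoxes.
Indeed, the model built in Lemma~\ref{le:tbox} uses only positive integers. The
lower bound in that lemma looks only at the values within distance $2n$. If there
are $N$ of them, we may replace them by their ranks $1,\dots,N$, because the
constraints have no constants.

\paragraph{Logarithmic factors}
Not every growth function is a power of $n$. Consider the timer in which Builder
repeatedly splits the current interval at an interior point and Spoiler keeps one
of the two parts. Its duration is $\Theta(1+\log w)$. Multiply it by $w$ and apply
the construction of Lemma~\ref{le:tbox}. In the proof of that lemma, the two
estimates become $n=O(N\log N)$ and $\Omega(j2^j)$. The growth is therefore
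$\Theta(n/\log n)$.

\section{Conclusions}

Whether an \ALC{} ontology with integer comparisons has a model can be decided in
exponential time, but how fast its integers must grow cannot be decided at all.
Every feasible exponent in $(0,1]$ occurs, although the logic has no arithmetic.
Our description of the exponents is not exact: approximability within $1/m$ in
time polynomial in $m$ is sufficient, and approximability in time $2^{O(m)}$ is
necessary. We also leave open whether $\log g(n)/\log n$ converges for every
unbounded growth function $g$, and whether sublinear growth is decidable. Finally,
audits rely on branching. It would be interesting to know whether the rational
exponents of~\cite{CDZ} persist for all TBoxes with a single functional role.

\appendix

\section{Proof of Proposition~\ref{pr:general}}\label{app:general}

Fix $C$ and $\cT$. Let $d\ge1$ bound the lengths of their role paths, let $e$ be
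the number of their subconcepts of the form $\exists r.D$ or
$\exists P.\pc{\varphi}$, and let all their constants lie in $[-c,c]$.

\paragraph{Trees and patches}
As in the proof of the tree model property~\cite{CT}, unravel a pointed model from
its distinguished element. Keep the root, and for every kept node keep one
witnessing path for each existential subconcept that holds there. The result is a
tree model of degree at most $de$, in which each node satisfies the same
subconcepts as its original. A node at depth $n$ copies an element at distance at
most $n$. So it suffices to consider such trees.

We label their edges with roles, and their nodes with register values and sets of
subconcepts. The \emph{patch} at a node is its labeled subtree, cut at depth $d$.
A patch is \emph{valid} if, at its root, the label obeys the semantics of the
constructors, and the axioms and functionality hold. By induction on concepts, a
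labeled tree all of whose patches are valid is a model with correct labels. A
patch is \emph{live} if it occurs at the root of such a tree.

An \emph{extension} of a patch $\pi$ at a child of its root is a patch that, cut
at depth $d-1$, equals the subtree of $\pi$ at that child. A live patch has a live
extension at every child, and choosing live extensions repeatedly, in any way,
produces a model. There are constants $k,s\ge1$ such that every patch contains at
most $k$ values and has, apart from these values, one of $s$ \emph{shapes}.

\paragraph{Only small gaps matter}
Fix a shape, the order relations among the values, and for each value whether it
is below $-c$, above $c$, or equal to a given integer in $[-c,c]$. There are
finitely many such choices. Consider the set consisting of $\pm c$ and the values
of a patch. Given the choices, the patch is determined by the vector of
\emph{gaps} between consecutive members of this set in $(-\infty,-c]$ and in
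$[c,\infty)$.

Any enlargement of the gaps is induced by a strictly increasing map $\bZ\to\bZ$
that fixes $[-c,c]$ pointwise. Applying such a map to a whole tree preserves
validity. Hence the gap vectors of live patches form an upward closed set, which
by Dickson's lemma has finitely many minimal elements. It follows that there is a
constant $B\ge1$ such that liveness depends only on the choices above and on the
gaps truncated at $B$.

\paragraph{Proof of item 1}
Let $\pi$ be a live patch with values in $[-N,N]$, where $N\ge c$. Let $\pi'$ be a
live extension whose values above $N$ are $v_1<\dots<v_j$. In the sequence
$N<v_1<\dots<v_j$, shorten to $B$ every difference of neighbors that exceeds $B$,
and do the same below $-N$. This changes neither the truncated gaps of $\pi'$ nor
the values it shares with $\pi$. We obtain a live extension with values in
$[-N-kB,N+kB]$. Starting from a live patch with $C$ at its root and always
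choosing such extensions, we get a model with $\|\cI,u\|_n=O(n)$.

\paragraph{Proof of item 2}
Let $L_N^0$ be the set of live patches with values in $[-N,N]$. Let $L_N^{n+1}$
consist of the patches in $L_N^0$ that have an extension in $L_N^n$ at every
child. Then
\begin{equation}\label{eq:levels}
g(n+d)\le N\quad\text{iff}\quad\text{some patch in $L_N^n$ has $C$ at its root.}
\end{equation}
For fixed $N$ the sets $L_N^n$ decrease, so they are constant from
$n=s(2N+1)^k$ on. If $g\bigl(s(2N+1)^k+d\bigr)\le N$ for some $N$, then $g$ is
bounded by $N$. Otherwise $g(n)=\Omega(n^{1/k})$.

\paragraph{Proof of item 3}
For fixed $C$ and $\cT$, liveness is decided by looking up the truncated gaps in a
finite table. By item~1, only $N=O(n)$ has to be considered in
\eqref{eq:levels}. So $g(n)$ can be computed in time polynomial in $n$. If
$g(n)=\Theta(n^\alpha)$, then $\lfloor\log_2g(2^j)\rfloor/j$ differs from $\alpha$
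by $O(1/j)$. Taking $j$ to be a suitable constant multiple of $m$ gives an
approximation within $1/m$ in time $2^{O(m)}$. \qed

\end{document}
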